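# Absolute-value substructuring for weakly damped complex-shifted Laplacian systems with axis-parallel interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute-value preconditioner of Lin, Li and Hon solves complex-shifted Laplacian systems by sine transforms. Its variable-coefficient theory needs a rectangle and, at wavenumber $k$, an imaginary shift of order $k^2$. We reach shifts of order $k$, the size relevant to Helmholtz preconditioning, for discontinuous coefficients on non-rectangular domains. The domain is any finite union of cells of a grid-aligned tensor partition in dimension $d\ge2$, and the coefficient is constant on each cell. Re-entrant corners, holes and cross points are allowed. Let $H$ be the smallest cell width, and let the mesh size satisfy $kh\le\sqrt2$. For imaginary shifts at least of order $k/H+1/H^2$, we prove that the inverse absolute value is spectrally equivalent, up to logarithms, to a sum of inverse absolute values on one-cell boxes, two-cell boxes and single points. MINRES then needs $\mathcal O((1+\log(H/h))^{4d})$ steps per digit, each costing $\mathcal O(M\log M)$ for $M$ unknowns. The constants depend only on the dimension and the coefficient contrast. We also give a spectral bound for smaller shifts and show that its dependence on the shift is sharp.

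## 1 Introduction

This paper concerns the iterative solution of

$$(K+\lambda I)\mathbf z=\mathbf f,\qquad \lambda=\alpha+\beta\mathbf i,\quad \alpha,\beta\in\mathbb R.\tag{1}$$

Here $K\in\mathbb R^{M\times M}$ is a finite difference matrix for $-\nabla\cdot(a\nabla)$ with Dirichlet conditions, and $0<\check a\le a\le\hat a$. We call $k=\sqrt{\max(-\alpha,0)/\check a}$ the wavenumber.

Such systems serve as preconditioners for the Helmholtz equation [9], where the choice of $\beta$ involves a conflict. Wavenumber-independent convergence of the outer iteration is guaranteed when $|\beta|$ is a small multiple of $k$ [11], whereas standard multigrid for (1) needs $|\beta|$ of order $k^2$ [5]. Thus $|\beta|\sim k$ is the regime in which a fast solver is most wanted. The recent HSS solver [6], for example, uses $\mathcal O(k)$ inner iterations.

Overlapping Schwarz methods have wavenumber-independent bounds when the absorption and the overlap are large enough [12, 13], or for smooth coefficients with perfectly matched layers [10]. Their local problems contain the corners and the heterogeneity of the original problem, so fast transforms do not solve them. Fast transforms have long been used as Helmholtz preconditioners; see [14] for recent work. We know of no polylogarithmic iteration bound for a preconditioner built from fast transforms at $|\beta|\sim k$ in the presence of re-entrant corners or material cross points.

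We use the real symmetric form of (1),

$$\underbrace{\begin{bmatrix}\beta I&K+\alpha I\\K+\alpha I&-\beta I\end{bmatrix}}_{=:\mathcal A}\begin{bmatrix}\operatorname{Re}\mathbf z\\\operatorname{Im}\mathbf z\end{bmatrix}=\begin{bmatrix}\operatorname{Im}\mathbf f\\\operatorname{Re}\mathbf f\end{bmatrix}.\tag{2}$$

For a real symmetric matrix $Y$ and $t>0$, put

$$|Y|_t=\sqrt{Y^2+t^2I}.$$

The matrix absolute value $|\mathcal A|$ is an ideal preconditioner for MINRES [19]. It is block diagonal, with both blocks equal to $|K+\alpha I|_{|\beta|}$. Lin, Li and Hon [17] apply its inverse by sine transforms on a rectangle, after replacing $a$ by a constant. For variable $a$ and $\alpha<0$, their theorem assumes $|\beta|>|\alpha|-\check ac_0$, where $c_0$ is a lower bound for the Dirichlet spectrum. They leave smaller shifts unanalysed, and they suggest domain decomposition as a route to irregular domains. We address the two questions together.

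Our setting is as follows. Fix $d\ge2$, a mesh size $h$, an integer $n\ge2$, and $H=nh$. On each axis choose a doubly infinite sequence of *breakpoints* in $h\mathbb Z$, with gaps of at least $H$. They define *coarse hyperplanes*, which cut $\mathbb R^d$ into open boxes called *cells*. The domain $\mathcal D$ is the interior of a finite union of closed cells. It need not be connected or Lipschitz. Let $\Omega=\mathcal D\cap h\mathbb Z^d$, and extend vectors on $\Omega$ by zero. The matrix $K$ is defined by

$$\langle Ku,u\rangle=h^{-2}\sum_{\text{grid edges }xx'}c_{xx'}\,|u(x)-u(x')|^2,\tag{3}$$

where $c_{xx'}$ is the mean of $a$ over the $2^{d-1}$ grid cubes that contain the edge.

Let $\bar a$ be a cellwise constant function with values in $[\check a,\hat a]$, and let $\bar K$ be its matrix. In the main case, $a$ is itself cellwise constant and $\bar K=K$. Throughout, we assume

$$kh\le\sqrt2,$$

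which is about $4.5$ points per shortest wavelength. We write

$$\eta_0=\check a\Big(\frac kH+\frac1{H^2}\Big),\qquad \Lambda=1+\log\frac Hh .$$

Let $\mathcal Q$ consist of the following subsets of $\Omega$:

- for each cell in $\mathcal D$, the set $C$ of its grid points;
- for each open face $F$ shared by two cells in $\mathcal D$, the box $Q_F$ of grid points in $F$ and in those two cells;
- each single point of the *wire basket* $W$, the set of points of $\Omega$ lying on at least two coarse hyperplanes.

Each point of $\Omega$ lies in at least one and at most $2d+1$ of these sets. With $R_Q$ denoting restriction to $Q$, the preconditioner is

$$B=\sum_{Q\in\mathcal Q}R_Q^T\,\big|R_Q\bar KR_Q^T+\alpha I\big|_\eta^{-1}R_Q,\qquad \mathcal P^{-1}=\begin{bmatrix}B&\\&B\end{bmatrix}.\tag{4}$$

Every local problem is separable, and $B$ can be applied, up to spectral equivalence, in $\mathcal O(M\log M)$ operations.

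Our main result, Theorem 1, states that for every $\eta\ge\eta_0$,

$$c_1\Lambda^{-2d}\,|\bar K+\alpha I|_\eta^{-1}\preceq B\preceq c_2\Lambda^{2d}\,|\bar K+\alpha I|_\eta^{-1}.$$

The positive constants depend only on $d$ and $\hat a/\check a$. They do not depend on the number or arrangement of the cells, or on the number of wavelengths in a cell. For cellwise constant $a$ and $|\beta|\ge\eta_0$, MINRES therefore needs $\mathcal O(\Lambda^{4d})$ steps per digit. Theorem 2 treats smaller shifts and coefficients close to $\bar a$.

Theorem 1 is a high-frequency counterpart of the polylogarithmic substructuring bounds for definite problems [3, 7, 18], from which we take the splitting into cells, faces and wire basket. The classical extension of Schwarz theory to indefinite problems requires a sufficiently fine coarse mesh [4]. No coarse mesh is used here. The heuristic is that $K+\alpha I$ acts along a ray like a first derivative. Its absolute value then defines an $H^{1/2}$-type norm along the ray, and such a norm tolerates sharp cuts at logarithmic cost.

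The proof starts from the coercivity of the Dirichlet-to-Neumann map at the junction of two half-cylinders, an idea from mode matching for open waveguides [1]; see also [2] for flat screens. The resulting trace bound is of the kind used in Kato's theory of smooth perturbations [16]. The central step is to apply that bound again inside cross-sections, which gives a face lemma uniform in the wavenumber (Lemma 4).

Section 2 contains the analysis and the implementation, Section 3 gives applications and a sharpness example, and Section 4 concludes.

## 2 Theoretical results

We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $d$ and $\hat a/\check a$, and $X\asymp Y$ if also $Y\lesssim X$. Norms without a subscript are Euclidean or spectral. Inner products are linear in the first argument.

**Lemma 1** ([8]). *Let $\mathcal A$ be symmetric and $\mathcal P$ symmetric positive definite. Suppose the eigenvalues of $\mathcal P^{-1}\mathcal A$ have moduli in $[\mu_0,\kappa\mu_0]$, where $\mu_0>0$. Then the residuals of preconditioned MINRES satisfy*

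$$\|\mathbf r_j\|_{\mathcal P^{-1}}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor j/2\rfloor}\|\mathbf r_0\|_{\mathcal P^{-1}}.$$

### 2.1 Trace estimates

In Sections 2.1 and 2.2 we scale so that $h=\check a=1$. This multiplies all matrices and shifts by $h^2/\check a$. Until Theorem 1 we also assume $\alpha=-E\le0$. Then

$$0\le E\le2,\qquad \eta_0=\sqrt E/n+n^{-2}<1.$$

**Admissible sets.** Since we shall pass to cross-sections, we work in $\mathbb Z^m$ with $1\le m\le d$, with breakpoints and a cellwise constant coefficient as above. For a finite set $U$, let $T_U$ be the matrix of the form (3) on $U$, minus $EI$. Then $T_U\succeq-EI$ and $\|T_U\|\lesssim1$.

Call $U$ *admissible* if the following hold on every axis-parallel grid line:

1. The points strictly between two consecutive breakpoints are all in $U$ or all outside it.
2. If a breakpoint of the line is in $U$, so are its two neighbours on the line.

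The sets $\Omega$, $C$ and $Q_F$ are admissible. Admissibility is preserved by taking cross-sections and by deleting coarse hyperplanes.

Fix an axis, write $x=(y,x')$, and put $u_y=u(y,\cdot)$. A *slab* $\omega$ is the interval between two consecutive breakpoints of this axis. In the interior of $\omega$, the cross-section $U_\omega$ of an admissible set and the coefficient are independent of $y$. The cross-sections at the two ends of $\omega$ are contained in $U_\omega$.

Let $T_\omega$ be the corresponding $(m-1)$-dimensional matrix on $U_\omega$. For $m=1$ it is the scalar $-E$. Let $D_\omega$ be the diagonal matrix of weights of the edges in the $y$-direction, so that $I\preceq D_\omega\preceq\hat aI$. Because the edge weights are arithmetic means, we have $\langle T_Uu,v\rangle=\sum_\omega\mathfrak t_\omega(u,v)$, where

$$\mathfrak t_\omega(u,v)=\sum_{(y,y+1)\subset\omega}\Big(\langle D_\omega(u_{y+1}-u_y),v_{y+1}-v_y\rangle+\tfrac12\langle T_\omega u_y,v_y\rangle+\tfrac12\langle T_\omega u_{y+1},v_{y+1}\rangle\Big).$$

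**Norms.** For any of these matrices $T$ and $\eta_0\le t\le1$, define

$$J_t(u;T)^2=t\|u\|^2+t^{-1}\|Tu\|^2,\qquad [w]_{T,t}^2=\langle|T|_t^{1/2}w,w\rangle .$$

We omit $T$ from $J_t$ when it is clear. For $s\ge t$,

$$t^{1/2}\|w\|^2\le[w]_{T,t}^2\le[w]_{T,s}^2\le(s/t)^{1/2}[w]_{T,t}^2.\tag{5}$$

Write $[w]_{\omega,t}=[w]_{T_\omega,t}$. If the slabs $\omega_\pm$ meet at the breakpoint $b$, put $[w]_{b,t}^2=[w]_{\omega_+,t}^2+[w]_{\omega_-,t}^2$.

**Dyadic decomposition.** Let $\mathcal S(t)=\{t,2t,4t,\dots\}\cap(0,1]$. It has $\mathcal O(\Lambda)$ elements, since $t\ge n^{-2}$. For $s\in\mathcal S(t)$, let $\Pi_s$ be the spectral projection of $T$ onto the eigenvalues with modulus in $(s/2,s]$. We drop the lower restriction for $s=t$ and the upper restriction for the largest $s$, so that $\sum_s\Pi_s=I$. On the range of $\Pi_s$,

$$|T|_t\asymp sI,\qquad J_s(u)^2\asymp s\|u\|^2,\qquad\text{and}\quad \|Tu\|\ge\tfrac s2\|u\|\ \text{ if }s>t.\tag{6}$$

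The next lemma constructs a truncated outgoing wave with a prescribed trace.

**Lemma 2.** *Let $U$ be admissible, let $b$ be an end of a slab $\omega$, and let $\eta_0\le t\le1$. There is a matrix $S$ on $U_\omega$ such that*

$$|\langle Sw,w'\rangle|\lesssim[w]_{\omega,t}[w']_{\omega,t},\qquad \operatorname{Re}\langle Sw,w\rangle+\operatorname{Im}\langle Sw,w\rangle\gtrsim[w]_{\omega,t}^2.\tag{7}$$

*Moreover, for each $w$ on $U_\omega$ there are vectors $z,f$ on $\bar\omega\times U_\omega$ with $z_b=w$, with $z_y=0$ for $|y-b|\ge n$, and with $f_y=0$ for $|y-b|>n$, such that*

$$\mathfrak t_\omega(z,v)=\langle Sw,v_b\rangle+\langle f,v\rangle\ \text{ for all }v,\qquad t\|z\|^2+t^{-1}\|f\|^2\lesssim[w]_{\omega,t}^2.\tag{8}$$

*Proof.* Take $b=0$, with $\omega$ on the side $y>0$. Write $D=D_\omega$ and $G=D^{-1/2}T_\omega D^{-1/2}$. We have $\|D^{1/2}w\|\asymp\|w\|$ and

$$\big\||G|_tD^{1/2}w\big\|^2=\|D^{-1/2}T_\omega w\|^2+t^2\|D^{1/2}w\|^2\asymp\big\||T_\omega|_tw\big\|^2.$$

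The Heinz inequality [15] states that, for positive definite $X_1,X_2$, the bounds $\|Y\|\le c$ and $\|X_2YX_1^{-1}\|\le c$ imply $\|X_2^{1/4}YX_1^{-1/4}\|\le c$. Applying it with $Y=D^{1/2}$ and with $Y=D^{-1/2}$ gives

$$\langle|G|_t^{1/2}D^{1/2}w,D^{1/2}w\rangle\asymp[w]_{\omega,t}^2.\tag{9}$$

Let $\mu$ be an eigenvalue of $G$, so that $-2\le-E\le\mu\lesssim1$, and put $\zeta=\mu+\mathbf it$. Since $\zeta$ is not real, the equation $r+r^{-1}=2+\zeta$ has exactly one root $r=r(\mu)$ with $|r|<1$. Define

$$\nu=\nu(\mu)=1-r+\zeta/2=(r^{-1}-r)/2,\qquad \Sigma=\sum_{y\ge0}|r|^{2y}.$$

Then $\nu^2=\zeta(1+\zeta/4)$, so $|\nu|\asymp|\zeta|^{1/2}$. Taking imaginary parts gives $t=(1-|r|^2)\operatorname{Im}r^{-1}$ and $2\operatorname{Im}\nu=(1+|r|^2)\operatorname{Im}r^{-1}$. Hence

$$0<t\Sigma\le2\operatorname{Im}\nu,\qquad 2\operatorname{Re}\nu\,\operatorname{Im}\nu=t(1+\mu/2)\ge0.\tag{10}$$

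Thus $\nu$ lies in the closed first quadrant, and $\operatorname{Re}\nu+\operatorname{Im}\nu\ge|\nu|$. By (9), the matrix $S=D^{1/2}\nu(G)D^{1/2}$ satisfies (7).

Let $\chi_y=\cos^2(\pi y/(2n))$ for $0\le y\le n$, and $\chi_y=0$ for $y>n$. Set

$$z_y=\chi_yD^{-1/2}r(G)^yD^{1/2}w.$$

Summation by parts gives

$$\mathfrak t_\omega(z,v)=\langle D(z_0-z_1)+\tfrac12T_\omega z_0,v_0\rangle+\sum_{y=1}^n\langle D(2z_y-z_{y-1}-z_{y+1})+T_\omega z_y,v_y\rangle.$$

This is the identity in (8) with $f_y=D^{1/2}\varphi_y(G)D^{1/2}w$, where $\varphi_0=(1-\chi_1)r-\mathbf it/2$ and, for $y\ge1$,

$$\varphi_y=-\mathbf it\chi_yr^y-(\chi_{y+1}-2\chi_y+\chi_{y-1})r^{y+1}+2\nu(\chi_y-\chi_{y-1})r^y.$$

The first differences of $\chi$ are $\mathcal O(n^{-1})$. Its second differences and $1-\chi_1$ are $\mathcal O(n^{-2})$, and $n^{-2}\le t$. Therefore $|\varphi_y|\lesssim(t+|\nu|/n)|r|^y$, and

$$t\sum_y|\chi_yr^y|^2+t^{-1}\sum_y|\varphi_y|^2\lesssim t\Sigma+\frac{|\nu|^2\Sigma}{n^2t}.\tag{11}$$

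We claim that the right side is $\lesssim|\nu|$. For the first term this is (10). For the second there are two cases.

- If $\mu\le t$, then $|\nu|^2\lesssim E+t\le2n^2t^2$, because $t\ge\eta_0$. So the term is $\lesssim t\Sigma$.
- If $\mu>t$, then $\operatorname{Re}\nu^2=\mu+(\mu^2-t^2)/4>0$, so $\operatorname{Re}\nu\ge|\nu|/\sqrt2$. Now (10) gives $\Sigma\lesssim1/|\nu|$, and $n^2t\ge1$.

Expanding $D^{1/2}w$ in eigenvectors of $G$ and using (9) and (11) yields the estimate in (8). ∎

Suppose that $w$ is supported in the cross-section of $U$ at a breakpoint $b$. The extensions into the two adjacent slabs agree at level $b$, so they combine into a vector $z$ on $U$. We call it the *$t$-extension* of $w$. It vanishes at every other breakpoint of the axis. Adding the two matrices $S$ and the two vectors $f$, we obtain

$$\langle T_Uz,v\rangle=\langle Sw,v_b\rangle+\langle f,v\rangle,\qquad t\|z\|^2+t^{-1}\|f\|^2\lesssim[w]_{b,t}^2,\tag{12}$$

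for all $v$ on $U$. The bounds (7) hold with $[\,\cdot\,]_{b,t}$. Both slabs contribute in the same quadrant, so they cannot cancel, however different their materials and cross-sections are.

**Lemma 3.** *Let $U$ be admissible, fix an axis, and let $\eta_0\le t\le1$. For every $u$ on $U$, the following hold.*

**(i)** *Summing over all breakpoints of the axis, $\sum_b[u_b]_{b,t}^2\lesssim J_t(u;T_U)^2$.*

**(ii)** *Suppose $U$ has no point at level $b$. Let $\omega$ be a slab ending at $b$, and let $b'$ be its level next to $b$. Then, for every $w$ on $U_\omega$,*

$$|\langle D_\omega u_{b'},w\rangle|\lesssim J_t(u;T_U)\,[w]_{\omega,t}.$$

*Proof.* (i) Take $w=u_b$ and $v=u$ in (12). This gives $\langle Sw,w\rangle=\langle z,T_Uu\rangle-\langle f,u\rangle$. By (7), (12) and the Cauchy–Schwarz inequality,

$$[u_b]_{b,t}^2\lesssim\sum_{|y-b|\le n}\big(t\|u_y\|^2+t^{-1}\|(T_Uu)_y\|^2\big).$$

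Each level lies within distance $n$ of at most three breakpoints, so we may sum over $b$.

(ii) Take $z,f$ from Lemma 2. Since $u_b=0$, (8) gives $\mathfrak t_\omega(u,z)=\langle u,f\rangle$. On the other hand, summation by parts gives

$$\mathfrak t_\omega(u,z)=-\langle D_\omega u_{b'},w\rangle+\sum_{y\ne b}\langle(T_Uu)_y,z_y\rangle.$$

The estimate in (8) now gives the claim. ∎

We can now show that the trace norm tolerates sharp cuts.

**Lemma 4** (face lemma). *Let $U\subset\mathbb Z^m$ be admissible. Let $U^\circ$ be obtained from $U$ by deleting any family of coarse hyperplanes. For $\eta_0\le t\le1$ and every $u$ on $U$,*

$$[u|_{U^\circ}]_{T_{U^\circ},t}^2+\|u|_{U\setminus U^\circ}\|^2\lesssim\Lambda^{2m}[u]_{T_U,t}^2.$$

*Proof.* We may delete the hyperplanes one axis at a time. It therefore suffices to prove the bound with $\Lambda^2$ when all of them are normal to one axis. Write $T=T_U$ and $T^\circ=T_{U^\circ}$, with dyadic projections $\Pi_s$ and $\Pi_s^\circ$ for $s\in\mathcal S(t)$.

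First let $u$ be a unit vector in the range of $\Pi_\tau$. Lemma 3(i), (5) and (6) give

$$\sum_b\|u_b\|^2\lesssim\tau^{1/2},\qquad \sum_b[u_b]_{b,s}^2\lesssim(s\tau)^{1/2}\quad(\tau\le s\le1).\tag{13}$$

Fix $s\in\mathcal S(t)$ with $s>\tau$. Let $z$ be the sum of the $s$-extensions of $u_b$ over the deleted levels $b$, and let $f$ be the corresponding sum from (12). Their supports have bounded overlap, so

$$\|z\|^2+s^{-2}\|f\|^2\lesssim(\tau/s)^{1/2}.$$

The vector $u^\circ=u-z$ is supported in $U^\circ$. Testing (12) with vectors supported in $U^\circ$ shows that $T^\circ u^\circ=(Tu-f)|_{U^\circ}$. Since $\|Tu\|\lesssim\tau$, (6) gives

$$\|\Pi_s^\circ(u|_{U^\circ})\|\le\|z\|+\frac2s\|T^\circ u^\circ\|\lesssim(\tau/s)^{1/4}.$$

The final bound also holds for $s\le\tau$, because $\|u\|=1$. Consequently

$$[u|_{U^\circ}]_{T^\circ,t}^2\asymp\sum_ss^{1/2}\|\Pi_s^\circ(u|_{U^\circ})\|^2\lesssim\Lambda\tau^{1/2}.$$

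By (13), $\|u|_{U\setminus U^\circ}\|^2$ obeys the same bound.

For general $u$, apply this to each $\Pi_\tau u$. The Cauchy–Schwarz inequality in $\tau$ costs another factor $\Lambda$, and $\sum_\tau\tau^{1/2}\|\Pi_\tau u\|^2\asymp[u]_{T,t}^2$. ∎

### 2.2 Spectral analysis of $B$

Fix $\eta\in[\eta_0,1]$. For $U\subset\Omega$ and $u$ on $U$, put $\|u\|_U^2=\langle|T_U|_\eta u,u\rangle$. Since $\sqrt{x^2+t^2}\le t+x^2/t$,

$$\|u\|_U\le J_t(u;T_U)\qquad(\eta\le t\le1).\tag{14}$$

For $x\in W$ we have $2\le2d-E\le T_{\{x\}}\lesssim1$, so $\|u\|_{\{x\}}\asymp|u(x)|$.

**Lemma 5.** *Let $\eta\le t\le1$, and let $z$ be a vector on $U$. Suppose that $t^{1/2}\|z\|\le N$, and that $|\langle T_Uz,\psi\rangle|\le NJ_s(\psi;T_U)$ for all $\psi$ and all $s\in[t,1]$. Then $\|z\|_U^2\lesssim\Lambda N^2$.*

*Proof.* By (6), $\|z\|_U^2\lesssim\sum_{s\in\mathcal S(t)}s\|\Pi_sz\|^2$. The term $s=t$ is at most $N^2$. For $s>t$, choose $\psi$ in the range of $\Pi_s$ with $T_U\psi=\Pi_sz$. Then

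$$\|\Pi_sz\|^2=\langle T_Uz,\psi\rangle\le NJ_s(\psi)\le N\sqrt{5/s}\,\|\Pi_sz\|.$$

Hence every term is at most $5N^2$. ∎

**Proposition 1** (splitting). *Let $\eta\le t\le1$. Every $u$ on $\Omega$ can be written as $u=\sum_{Q\in\mathcal Q}u_Q$, with $u_Q$ supported in $Q$ and*

$$\sum_Q\|u_Q\|_Q^2\lesssim\Lambda^{2d-1}J_t(u;T_\Omega)^2.$$

*Proof.* For a face $F$ at level $b$, let $[\,\cdot\,]_{F,t}$ denote the norm $[\,\cdot\,]_{b,t}$ that belongs to the set $U=Q_F$.

Apply Lemma 3(i) to $\Omega$ along each axis. Then apply Lemma 4 to each trace $u_b$ in each adjacent cross-section $\Omega_\omega$, deleting all coarse hyperplanes of that cross-section. The resulting matrix is block diagonal, with one block for each $(d-1)$-dimensional cell, and every point of $W$ at level $b$ is deleted. Hence

$$\sum_F[u|_F]_{F,t}^2+\|u|_W\|^2\lesssim\Lambda^{2d-2}J_t(u;T_\Omega)^2.\tag{15}$$

*Wire basket.* For $x\in W$, let $u_{\{x\}}$ be the restriction of $u$ to $x$. These terms are bounded by (15).

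*Faces.* Let $u_{Q_F}=z_F$ be the $t$-extension of $u|_F$ in $Q_F$, and let $f_F$ be as in (12). For $s\in[t,1]$ and $\psi$ on $Q_F$, we obtain from (12), (5) and Lemma 3(i) that

$$|\langle T_{Q_F}z_F,\psi\rangle|\lesssim[u|_F]_{F,t}\big([\psi|_F]_{F,s}+t^{1/2}\|\psi\|\big)\lesssim[u|_F]_{F,t}\,J_s(\psi;T_{Q_F}).$$

Lemma 5 gives $\|z_F\|_{Q_F}^2\lesssim\Lambda[u|_F]_{F,t}^2$, and (15) bounds the sum over $F$.

*Cells.* The remainder $u-u|_W-\sum_Fz_F$ vanishes on all coarse hyperplanes. Let $u_C$ be its restriction to the cell $C$. No point of $W$ is a neighbour of a point of $C$, and no point of $Q_F$ is one unless $C\subset Q_F$. Therefore

$$T_Cu_C=\Big(T_\Omega u-\sum_{F:\,C\subset Q_F}f_F\Big)\Big|_C.$$

By (14), (12) and bounded overlap,

$$\sum_C\|u_C\|_C^2\le\sum_CJ_t(u_C;T_C)^2\lesssim J_t(u;T_\Omega)^2+\sum_F[u|_F]_{F,t}^2.$$

A final use of (15) proves the claim. ∎

**Proposition 2** (assembly). *Let $\eta\le t\le1$. Let $Q$ range over the one-cell and two-cell boxes in $\mathcal Q$, and let $v_Q$ be supported in $Q$. Then*

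$$\Big\|\sum_Qv_Q\Big\|_\Omega^2\lesssim\Lambda^{2d-1}\sum_QJ_t(v_Q;T_Q)^2.$$

*Proof.* Put $v=\sum_Qv_Q$ and $N^2=\sum_QJ_t(v_Q;T_Q)^2$. Bounded overlap gives $t^{1/2}\|v\|\lesssim N$.

Each of the $2d$ sides of $Q$ is specified by an axis, a breakpoint $b$, the slab $\omega$ of $Q$ that ends at $b$, and the cross-section $Q'\subset\Omega_\omega$ of $Q$. Let $T_{\omega,Q'}$ be the principal submatrix of $T_\omega$ on $Q'$. For $\psi$ on $\Omega$,

$$\langle T_\Omega v_Q,\psi\rangle=\langle T_Qv_Q,\psi|_Q\rangle-\sum_{\text{sides}}\langle D_\omega(v_Q)_{b'},\psi_b|_{Q'}\rangle.$$

Let $s\in[t,1]$. Lemma 3(ii) with $U=Q$, together with (5), gives

$$|\langle T_\Omega v,\psi\rangle|\lesssim N\Big(t\|\psi\|^2+\sum_Q\sum_{\text{sides}}[\psi_b|_{Q'}]_{T_{\omega,Q'},s}^2\Big)^{1/2}.\tag{16}$$

Fix the axis, $b$ and $\omega$. Each $Q'$ is a one-cell or two-cell box in dimension $d-1$, and it arises from at most two boxes $Q$. Consider the following $2d-1$ families of coarse hyperplanes of the cross-section: the family of all of them, and the families that omit only the even-numbered or only the odd-numbered hyperplanes of one axis. For each $Q'$, deleting one of these families leaves $T_{\omega,Q'}$ as a diagonal block. Lemma 4, applied once per family, gives

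$$\sum_{Q'}[\psi_b|_{Q'}]_{T_{\omega,Q'},s}^2\lesssim\Lambda^{2d-2}[\psi_b]_{\omega,s}^2.$$

Sum over $\omega$, $b$ and the axes, and use Lemma 3(i) for $\Omega$. Then (16) becomes

$$|\langle T_\Omega v,\psi\rangle|\lesssim\Lambda^{d-1}N\,J_s(\psi;T_\Omega).$$

Lemma 5 now gives the claim. ∎

We state the main theorem in the original scaling.

**Theorem 1.** *Let $\Omega$, $\bar K$ and $B$ be as in Section 1. Let $\alpha\in\mathbb R$ satisfy $kh\le\sqrt2$, and let $\eta\ge\eta_0$. There are $c_1,c_2>0$, depending only on $d$ and $\hat a/\check a$, such that*

$$c_1\Lambda^{-2d}\,|\bar K+\alpha I|_\eta^{-1}\preceq B\preceq c_2\Lambda^{2d}\,|\bar K+\alpha I|_\eta^{-1}.$$

*Proof.* Scale so that $h=\check a=1$. If $\alpha>0$, then $|Y+\alpha I|_\eta\asymp|Y|_{\alpha+\eta}$ for every $Y\succeq0$. This case therefore reduces to $\alpha=0$, and we may assume $\alpha\le0$. If $\eta>1$, every matrix $|T_U|_\eta$ is comparable to $\eta I$, and the claim follows from bounded overlap. So let $\eta_0\le\eta\le1$.

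We use the additive Schwarz identity [18]

$$\langle B^{-1}u,u\rangle=\min\Big\{\sum_Q\|u_Q\|_Q^2:\ u=\sum_Qu_Q,\ \operatorname{supp}u_Q\subset Q\Big\}.\tag{17}$$

It follows from the Cauchy–Schwarz inequality, with equality at $u_Q=|T_Q|_\eta^{-1}R_QB^{-1}u$.

Write $u=\sum_{t\in\mathcal S(\eta)}\Pi_tu$, using the projections of $T_\Omega$. Split each $\Pi_tu$ by Proposition 1 with parameter $t$, and add the splittings. By the Cauchy–Schwarz inequality in $t$ and (6),

$$\langle B^{-1}u,u\rangle\lesssim\Lambda\cdot\Lambda^{2d-1}\sum_tt\|\Pi_tu\|^2\asymp\Lambda^{2d}\|u\|_\Omega^2.$$

Conversely, take any splitting $u=\sum_Qu_Q$. For each box $Q$, write $u_Q=\sum_t\Pi_t^Qu_Q$, using the projections of $T_Q$. Apply Proposition 2 for each $t$ to obtain

$$\Big\|\sum_{\text{boxes}}u_Q\Big\|_\Omega^2\lesssim\Lambda\cdot\Lambda^{2d-1}\sum_t\sum_{\text{boxes}}t\|\Pi_t^Qu_Q\|^2\asymp\Lambda^{2d}\sum_{\text{boxes}}\|u_Q\|_Q^2.$$

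Since $\||T_\Omega|_\eta\|\lesssim1$, the wire basket part has squared norm $\lesssim\sum_{x\in W}\|u_{\{x\}}\|_{\{x\}}^2$. By (17), $\|u\|_\Omega^2\lesssim\Lambda^{2d}\langle B^{-1}u,u\rangle$. Inverting the two matrix inequalities proves the theorem. ∎

### 2.3 Spectral analysis of $\mathcal P^{-1}\mathcal A$

We now allow a coefficient that is only close to $\bar a$, and an additional complex diagonal matrix $V$, such as an absorbing layer. Put

$$A=K+\lambda I+V,\qquad \mathcal A=\begin{bmatrix}\operatorname{Im}A&\operatorname{Re}A\\\operatorname{Re}A&-\operatorname{Im}A\end{bmatrix}.$$

For $V=0$, this is the matrix in (2).

**Theorem 2.** *In the setting of Section 1, suppose that $A$ is nonsingular and that $|a-\bar a|\le\delta\bar a$ with $0\le\delta\le1/4$. Choose*

$$\eta\ge\max\{\eta_0,\ |\beta|+\|V\|,\ 4\delta\check ak^2\}.$$

*Then every eigenvalue $\mu$ of $\mathcal P^{-1}\mathcal A$ satisfies*

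$$\frac{c_1\Lambda^{-2d}}{10+16\eta\|A^{-1}\|}\le|\mu|\le\frac72c_2\Lambda^{2d}.$$

*Consequently, MINRES reduces the $\mathcal P^{-1}$-norm of the residual by a factor $\varepsilon\in(0,1)$ within*

$$\mathcal O\big(\Lambda^{4d}(1+\eta\|A^{-1}\|)\log(2/\varepsilon)\big)$$

*steps. In particular, let $a=\bar a$, $V=0$, $\beta\ne0$ and $\eta=\max\{\eta_0,|\beta|\}$. Then the number of steps is*

$$\mathcal O\Big(\Lambda^{4d}\Big(1+\frac{\eta_0}{|\beta|}\Big)\log\frac2\varepsilon\Big).\tag{18}$$

*The implied constants depend only on $d$ and $\hat a/\check a$.*

*Proof.* Let $X=|\bar K+\alpha I|_\eta$. Then $X\succeq\eta I$ and $\bar K\preceq(1+\check ak^2/\eta)X$. By (3), $-\delta\bar K\preceq K-\bar K\preceq\delta\bar K$. Hence

$$\|X^{-1/2}(K-\bar K)X^{-1/2}\|\le\delta(1+\check ak^2/\eta)\le\tfrac12.$$

The matrix $X^{-1/2}(\bar K+(\alpha+\mathbf i\eta)I)X^{-1/2}$ is unitary. So, with $A_1=K+(\alpha+\mathbf i\eta)I$, the singular values of $X^{-1/2}A_1X^{-1/2}$ lie in $[\frac12,\frac32]$.

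Let $Z=A_1-A$, so that $\|Z\|\le2\eta$. Then $\|X^{-1/2}AX^{-1/2}\|\le\frac72$. The identity

$$A^{-1}=A_1^{-1}+A_1^{-1}(Z+ZA^{-1}Z)A_1^{-1}$$

gives

$$\|X^{1/2}A^{-1}X^{1/2}\|\le2+\frac4\eta\big(2\eta+4\eta^2\|A^{-1}\|\big)=10+16\eta\|A^{-1}\|.$$

By Theorem 1, the singular values of $B^{1/2}AB^{1/2}$ lie in the stated interval.

After its two block rows are exchanged, the symmetric matrix $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ is the real representation of $B^{1/2}AB^{1/2}$. The moduli of its eigenvalues are therefore these singular values. Lemma 1 gives the iteration count. Finally, (18) follows from $\|(K+\lambda I)^{-1}\|\le1/|\beta|$. ∎

### 2.4 Implementations

A product with $\mathcal A$ costs $\mathcal O(M)$ operations, as do the wire basket terms of $B$. The other terms are applied as follows.

**Boxes with one coefficient value.** The local matrix is a multiple of the Dirichlet Laplacian on a box. Sine transforms diagonalize it, and the local term in (4) is the inverse of a diagonal block of the ideal preconditioner in [17].

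**Boxes with two coefficient values.** The edge weights depend only on the coordinate normal to the common face. Sine transforms in the other $d-1$ directions reduce $R_Q\bar KR_Q^T+\alpha I$ to independent real symmetric tridiagonal blocks $Y$.

If $\alpha>0$, replace $|Y|_\eta^{-1}$ by $(Y+\eta I)^{-1}$. If $\alpha\le0$, put $t_j=2^j\eta$ and let $J\ge0$ be the least index with $t_J\ge4d\hat a/h^2$. Then $t_J\ge\|Y\|$ and $J\lesssim\Lambda$. In this case replace $|Y|_\eta^{-1}$ by

$$\sum_{j=0}^Jt_j(Y^2+t_j^2I)^{-1}=\operatorname{Im}\sum_{j=0}^J(Y-\mathbf it_jI)^{-1},$$

which requires $J+1$ tridiagonal solves.

Both replacements lie between $\frac14|Y|_\eta^{-1}$ and $4|Y|_\eta^{-1}$. This is clear for the first. For the second, let $x$ be an eigenvalue of $Y$ and put $\rho=\sqrt{x^2+\eta^2}$. The first $t_j\ge|x|$ is at most $2\rho$, so its term is at least $1/(4\rho)$. The terms with $t_j\le\rho$ sum to at most $2/\rho$, and so do the terms with $t_j>\rho$.

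Theorems 1 and 2 thus remain valid with $c_1/4$ and $4c_2$ in place of $c_1$ and $c_2$. Since $\sum_Q|Q|\le(2d+1)M$ and $M\ge(n-1)^d$, one MINRES step costs $\mathcal O(M\log M)$ operations. The storage is $\mathcal O(M)$, and nothing has to be factorized in advance.

## 3 Examples

The following examples are analytical. No numerical experiments are reported.

**Example 1. Piecewise constant media.** Fix a domain and a piecewise constant coefficient whose boundaries and interfaces are axis-parallel and lie on the grid. Instances are an L-shaped domain, a Fichera corner, and a checkerboard of materials around rectangular obstacles. Extending the interfaces gives a tensor partition with $H$ fixed.

Let $V=0$, $k\ge1$ and $|\beta|\ge\gamma k$, for any fixed $\gamma>0$. By (18) and Section 2.4, system (1) is solved in

$$\mathcal O\big(M\log^{4d+1}M\,\log(2/\varepsilon)\big)$$

operations, uniformly for $kh\le\sqrt2$.

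The same count holds for the unshifted Helmholtz equation, $\beta=0$, with an absorbing layer of size $\|V\|=\mathcal O(k)$, provided that $\|A^{-1}\|=\mathcal O(1/k)$. This nontrapping bound is an assumption on the discrete problem and is not proved here.

**Example 2. Piecewise Lipschitz media.** Let $a$ be Lipschitz on each cell of a fixed tensor partition, let $V=0$, and let $k$ be large. Put $n=\lceil k^{-1/2}/h\rceil$, and refine the partition until all gaps lie between $H$ and $2H$. Let $\bar a$ be the cellwise mean of $a$.

Then $\delta=\mathcal O(k^{-1/2})$, and both $\eta_0$ and $\delta k^2$ are $\mathcal O(k^{3/2})$. With the smallest permitted $\eta$, Theorem 2 gives

$$\mathcal O\big(\Lambda^{4d}(1+k^{3/2}/|\beta|)\log(2/\varepsilon)\big)$$

steps, where the constant now also depends on $a$. Local averaging thus gives a polylogarithmic count down to $|\beta|\sim k^{3/2}$.

**Example 3. The threshold $k/H$ is sharp.** Take $a=1$, the breakpoints $H\mathbb Z$, the domain $\mathcal D=(0,4H)^d$, and $V=0$. Put $\ell(\xi)=2-2\cos\xi$. For an integer $p\ge1$, let

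$$\xi=(p+\tfrac14)\pi/n,\qquad k^2h^2=E=\ell(\xi)+(d-1)\ell(\pi/n),$$

and assume that $\xi\le\pi/2$ and $E\le2$. Let $\kappa$ be the ratio of the largest to the smallest modulus of an eigenvalue of $\mathcal P^{-1}\mathcal A$.

**Proposition 3.** *In this example, $\kappa\gtrsim k/(H|\beta|)$ for every $\beta\ne0$ and every choice of $\eta>0$ in (4).*

*Proof.* Scale so that $h=1$. The vector

$$\phi(x)=\sin(\xi x_1)\prod_{j\ge2}\sin(\pi x_j/n)$$

satisfies $K\phi=E\phi$, so $A\phi=\mathbf i\beta\phi$. Also $|A_{xx}|\ge2$ for every $x$. If $\eta>1$, then $B\asymp\eta^{-1}I$ and hence $\kappa\gtrsim1/|\beta|$, which suffices. So let $\eta\le1$.

The vector $\phi$ vanishes on $W$. On each box $Q$, it is a combination of eigenvectors of $T_Q$ with eigenvalues $\ell(\xi')-\ell(\xi)$, where $\xi'\in(0,\pi)$ is a multiple of $\pi/(2n)$. Since $|\xi'-\xi|\ge\pi/(4n)$,

$$|\ell(\xi')-\ell(\xi)|=4\sin\frac{\xi'+\xi}2\,\Big|\sin\frac{\xi'-\xi}2\Big|\gtrsim\frac\xi n\gtrsim\frac{\sqrt E}n.$$

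Therefore $\langle B\phi,\phi\rangle\lesssim(n/\sqrt E)\|\phi\|^2$, and

$$\|B^{-1/2}A^{-1}B^{-1/2}\|\ge\frac{|\langle A^{-1}\phi,\phi\rangle|}{\langle B\phi,\phi\rangle}\gtrsim\frac{\sqrt E}{n|\beta|}.$$

For $x\in W$, (17) gives $(B^{-1})_{xx}\lesssim1$. Hence $\|B^{1/2}AB^{1/2}\|\ge|A_{xx}|/(B^{-1})_{xx}\gtrsim1$. The product of these two norms is $\kappa$. ∎

In this example $\eta_0\asymp k/H$. So the spectral bound behind (18) is attained up to its logarithmic factor.

## 4 Conclusions

For media that are constant on the cells of an axis-parallel partition, the absolute value of the complex-shifted Laplacian localizes onto separable boxes, with only logarithmic loss, once the imaginary shift reaches the order $k/H+1/H^2$. On a fixed geometry, this gives a sine-transform preconditioner with a polylogarithmic MINRES count at shifts of order $k$, even in the presence of jumps, cross points and re-entrant corners.

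The proof uses the product structure of each slab, so curved and oblique interfaces are not covered. The constants depend on the coefficient contrast, and we do not claim that the exponent $4d$ is optimal. By Proposition 3, a polylogarithmic spectral bound for shifts polynomially smaller than $k/H$ would require a different preconditioner, for instance one with a global coarse space.
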